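# Accuracy of the sparsest threshold explanations of noisy random data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polynomial threshold function with fewest terms which fits noisy data exactly. The degree $d$ is fixed, terms are products of $\pm1$-valued attributes, there are $m=n^{\beta+o(1)}$ random data points with $0<\beta<d$, and $n^{1-o(1)}$ of the $n$ attributes are jointly uniform. Suppose the labels follow a probit model of degree $d$ with bounded coefficient sum, as those of a noisy decision tree of depth $d$ do. Then the least number of terms is $(H+o(1))m/\ln(n^d/m)$, where $H$ is the conditional entropy of a label, and every sparsest fit has, asymptotically, the limiting error of the nearest-neighbour rule. A randomised technique using polynomially many arithmetic operations comes arbitrarily close to the constant $H$. For $d=1$, uniform attributes and any fixed noisy labelling rule on finitely many attributes, the sparsest fit reproduces the label probabilities of the best probit model.

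## 1 Introduction

In the logical analysis of data [5], a set of classified binary vectors is explained by a Boolean function agreeing with all of them, and simple explanations are preferred. Anthony [2] justified this preference: a polynomial threshold function of degree $d$ with $P$ terms which agrees with $m$ random points has, with high probability, error $O(P(d\ln n+\ln m)/m)$. (See also [3].) Such a bound does not say how large $P$ must be, whether an explanation of that size can be found, or how accurate the simplest explanation really is. These questions matter most when the labels are noisy, for then the bound does not tend to zero.

We answer all three, to first order, when the degree is fixed, the number of data points is polynomial in $n$, many attributes are jointly uniform, and the labels follow a low-degree probit model. For other labelling rules we give bounds, and for $d=1$ with uniform attributes we give exact limits. It is perhaps surprising that the optimal size can be approached efficiently, since in the worst case it is hard to approximate even for $d=1$ [1].

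The closest earlier work is that of Manoj and Srebro [15] on the shortest program fitting noisy data, and of Harel et al. [10] on the smallest deep threshold network with binary weights. We take from them the principle that a sufficiently economical fit, together with a counting argument, limits overfitting. Their economical fits are built from pseudorandom hash functions, and a different construction is needed for a single threshold of monomials. Sparse interpolation in regression is studied in [16], and classifiers of minimum $\ell_1$-norm in [19]. We know of no previous determination of the error of the classifier with fewest terms, even for $d=1$. In the probit case, our results also establish for this classifier a form of the 'distributional generalisation' observed experimentally by Nakkiran and Bansal [17].

Section 2 gives the notation, Section 3 describes the technique, and Section 4 contains the results and their proofs.

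## 2 Polynomial threshold functions

We use what [2] calls the nonstandard convention, so points lie in $\{-1,1\}^n$. Labels are also $\pm1$, and $\operatorname{sgn}(a)$ is $1$ if $a>0$ and $-1$ otherwise. For $S\subseteq\{1,\dots,n\}$, let $x_S=\prod_{j\in S}x_j$. The class $\mathcal P_P(n,d)$ consists of the functions
$$f(x)=\operatorname{sgn}\Big(w_0+\sum_{j=1}^P w_jx_{S_j}\Big),\qquad 1\le |S_j|\le d,\quad w_j\in\mathbf R .$$
We write $|f|$ for the least $P$ with $f\in\mathcal P_P(n,d)$. For $d=1$ this is the number of attributes used, in either convention. For $d\ge2$ the convention matters, and our sharp constants are not claimed for conjunctions of literals.

Throughout, $d\ge1$ and $0<\beta<d$ are fixed, $n\to\infty$, and $m=n^{\beta+o(1)}$. We put
$$\Lambda=\ln n,\qquad \gamma=\ln(n^d/m)=(d-\beta+o(1))\Lambda,\qquad s(f)=|f|\,\gamma/m .$$

Let $\Pi_P(k)$ be the largest number of restrictions of $\mathcal P_P(n,d)$ to $k$ points. There are at most $(en^d/P)^P$ choices of terms, and each choice gives a class of VC-dimension at most $P+1$. By Sauer's inequality, uniformly for $P\le m/\gamma$ and $m\le k\le 2m\lceil\Lambda\rceil$,
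$$\ln\Pi_P(k)\le P\gamma+P\ln\frac{em}{P}+(P+1)\ln\frac{ek}{P+1}=P\gamma+o(m).\tag{1}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\ell=-\ln\Phi,\qquad g=-\ell'=\phi/\Phi .$$
It is well known that $\ell''(a)=g(a)(g(a)+a)$ lies strictly between $0$ and $1$. Hence $g$ is decreasing and $-a<g(a)\le1+|a|$. We also have
$$g(a)+a/2\ge\phi(0)>1/4 .\tag{2}$$
Indeed, for $a\le0$ the left side is at least $g(a)/2\ge g(0)/2$, and for $a\ge0$ it is at least the increasing function $\phi(a)+a/2$.

An unmarked norm is the Euclidean norm, or the operator norm of a matrix. The coordinatewise product of two vectors is $u\circ v$. The *coefficient sum* of a polynomial is the sum of the absolute values of its coefficients.

## 3 Finding sparse extensions

A data set $D$ consists of points $x^1,\dots,x^m$ with labels $y_1,\dots,y_m$. By an *extension* of $D$ we mean a polynomial threshold function $f$ of degree at most $d$ with $f(x^i)=y_i$ for all $i$. It is *sparsest* if $|f|$ is as small as possible.

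Let $Q\subseteq\mathbf R^m$ be the convex hull of the vectors $\pm(x^1_S,\dots,x^m_S)$, for $1\le|S|\le d$. Given $b\in Q$, linear programming finds a probability distribution on the signed monomials $\pm x_S$ whose expected value at $x^i$ is $b_i$ for each $i$. We call a sample from this distribution a *monomial with mean $b$*.

The technique has parameters $B>0$ and $0<\epsilon<1$. It maintains a polynomial $F$, and we write
$$a_i=y_iF(x^i),\qquad \mathbf g=(g(a_i))_{i\le m},\qquad \Psi=\sum_i\ell(a_i),\qquad\theta=\sqrt{2(1-\epsilon)\gamma}.$$

**Step 1.** Run $\lceil\Lambda\rceil$ iterations of the Frank–Wolfe method to minimise $\Psi/m$ over polynomials of degree at most $d$ and coefficient sum at most $B$. Since $0<\ell''<1$, the result has $O(\Lambda)$ terms and is within $O(B^2/\Lambda)$ of the minimum [11, Theorem 1]. Let $\Psi_0$ be the resulting value of $\Psi$.

**Step 2.** While $\|\mathbf g\|^2>m/\Lambda^3$, put $\rho=\theta/\|\mathbf g\|$, draw a monomial $\chi$ with mean $(\rho\,y_i\,g(a_i))_{i\le m}$, and replace $F$ by
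$$(1+\rho^2/2)F+\rho\chi .$$
Abandon the attempt if some $a_i$ falls below $-\Lambda^{3/2}$, or if more than $(1+\epsilon)\Psi_0/(\theta^2/2-1)$ rounds are needed.

**Step 3.** Put $v_i=\max(2-a_i,0)$ and $V=2\|v\|$. If $V>0$, draw $T=\lceil4V^2\ln m\rceil$ independent monomials with mean $(y_iv_i/V)_{i\le m}$, and add each to $F$ with weight $V/T$. The attempt succeeds if $\operatorname{sgn}F$ is now an extension.

An attempt is also abandoned if a required mean is not in $Q$. We make up to $\lceil\Lambda\rceil$ independent attempts at Steps 2 and 3.

We measure running time in the real-number model, with evaluations of $\Phi$ and of elementary functions at unit cost. The linear programs have $\pm1$ constraint matrices, so the total number of operations is polynomial in $n$ [22].

The idea of Step 2 is that $\Phi(a_i)$ is the chance that the terms yet to be added would, if chosen at random, leave $x^i$ on the correct side. The prescribed mean imitates Brownian motion conditioned to finish on that side. This is the Föllmer drift, whose energy equals a relative entropy [13]. Related potentials occur in Freund's boosting algorithms [8]. Step 3 is Maurey's sampling argument.

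## 4 Generalisation from noisy random data

The labelled points are now drawn independently from a distribution $\mu$ on $\{-1,1\}^n\times\{-1,1\}$, which may vary with $n$. Let $p(y\mid x)$ be the conditional probability of a label. The error of $f$ is $\operatorname{er}(f)=\mu(f(x)\ne y)$. 'With high probability' means with probability $1-o(1)$. We call $\mu$ *rich* if some $n^{1-o(1)}$ of the attributes have a uniform joint marginal distribution. The other attributes and the label may depend on these in any way.

Define
$$H=\mathbf E\ln\frac1{p(y\mid x)},\qquad R=2\,\mathbf E\,p(1\mid x)p(-1\mid x),\qquad L_B=\min_q\mathbf E\,\ell(yq(x)),$$
where $q$ ranges over polynomials of degree at most $d$ and coefficient sum at most $B$. Then $H\le L_B\le\ln2$. The number $R$ is the Cover–Hart expression for the limiting error of the nearest-neighbour rule, and is at most twice the Bayes error [4].

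We say that the labels are *of probit type* if
$$\lim_{B\to\infty}\limsup_{n\to\infty}\,(L_B-H)=0 .$$
This holds if $p(1\mid x)=\Phi(q(x))$, where $q$ has degree at most $d$ and bounded coefficient sum. It also holds whenever $p(1\mid x)$ is constant on each leaf of a decision tree of depth $d$: take $q$ to be $\Phi^{-1}(p(1\mid x))$, truncated at a large constant.

A *test* is a function $\psi(x,y)$ with values in $[0,1]$, which may depend on $n$ and $\mu$ but not on the data. Put
$$\Delta_\psi(f)=\mathbf E\,\psi(x,y)-\mathbf E\,\psi(x,f(x)).$$
For $\psi(x,y)=1-p(y\mid x)$ we have $\Delta_\psi(f)=R-\operatorname{er}(f)$.

The first theorem below is the principal one. It follows from the other two, which bound the number of terms from above and from below.

**Theorem 4.1** *Suppose that $\mu$ is rich. Fix $B,\delta>0$ and a test $\psi$. With high probability $D$ has an extension, and every sparsest extension $f$ satisfies*
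$$H-\delta\le s(f)\le L_B+\delta,\qquad |\Delta_\psi(f)|\le\sqrt{\frac{L_B-H}2}+\delta,\qquad \operatorname{er}(f)\le1-e^{-L_B}+\delta .$$
*If the labels are also of probit type then, with high probability, every sparsest extension satisfies*
$$|f|=\frac{(H+o(1))\,m}{\ln(n^d/m)},\qquad \operatorname{er}(f)=R+o(1),\qquad\Delta_\psi(f)=o(1).$$

**Theorem 4.2** *Suppose that $\mu$ is rich, and fix $B$ and $\epsilon$. With high probability the technique of Section 3 produces an extension $f$ with*
$$s(f)\le\frac{1+\epsilon}{1-\epsilon}\,L_B+o(1).$$

**Theorem 4.3** *Let $\mu$ be arbitrary. Fix $\delta>0$ and a test $\psi$. With high probability every extension $f$ with $s(f)\le1$ satisfies*
$$s(f)\ge H+2\Delta_\psi(f)^2-\delta\qquad\text{and}\qquad s(f)\ge\ln\frac1{1-\operatorname{er}(f)}-\delta .$$

To prove Theorem 4.2 we must show that $Q$ contains the means which the technique asks for. Inclusions of this kind are known for polytopes with independent vertices [9]. Here there are about $n^d$ vertices, built from only $n$ attribute columns, and we need the exact radius. We use four standard results. In (C) and (D), $z$ is uniform on $\{-1,1\}^k$.

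**(A)** (Matrix Chernoff bounds [21].) Let $G$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\alpha$, with $\mathbf EG=I$. Then $\Pr(\|G\|\ge t)\le m(e/t)^{t/\alpha}$ for $t\ge e$, and $\Pr(\lambda_{\min}(G)\le1/2)\le me^{-1/(8\alpha)}$.

**(B)** (Restricted isometry [7, Theorem 12.31].) Evaluate $M$ orthonormal $\pm1$-valued functions at $m$ independent random points, obtaining $M$ vectors in $\mathbf R^m$. If $m\ge Ct\ln^4M$, for an absolute constant $C$, then with probability at least $1-M^{-\ln^3M}$ every signed sum of $j\le t$ of these vectors has squared norm at most $2mj$.

**(C)** (Talagrand's inequality [20].) If $K\subseteq\mathbf R^k$ is convex and non-empty, then $\Pr(z\in K)\,\mathbf E\exp(\operatorname{dist}(z,K)^2/16)\le1$.

**(D)** For a unit vector $v$ and $\lambda>0$, we have $\Pr(\langle v,z\rangle\ge\lambda)\le e^{-\lambda^2/2}$. If $\lambda\to\infty$ and $\lambda\|v\|_\infty\to0$, this probability is at least $e^{-(1+o(1))\lambda^2/2}$ (Kolmogorov; see [12, Lemma 8.1]).

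**Lemma 4.4** *If $\mu$ is rich then, with high probability, $Q$ contains*

*(a) every $b$ with $\|b\|\le1/2$, and*

*(b) every $b$ with $\|b\|\le\theta$ and $\|b\|_\infty\le\Lambda^4/\sqrt m$.*

**Proof:** Choose $d$ disjoint blocks of $r=n^{1-o(1)}$ attributes from the jointly uniform ones. Their columns in the data are independent uniform vectors in $\{-1,1\}^m$. Let $\mathcal C$ be the list of the $M=r^{d-1}$ products of one column from each of the first $d-1$ blocks. (If $d=1$, it contains only the all-one vector.) Let $z^1,\dots,z^r$ be the columns of the last block, and put
$$h(u)=\max_{c\in\mathcal C,\ j\le r}|\langle u,c\circ z^j\rangle| .$$
By the separation theorem, $b\in Q$ if $h(u)\ge\langle u,b\rangle$ for every unit vector $u$.

*Part (a).* Let $G_k$ be the average of $cc^{\mathsf T}$ over all products $c$ of one column from each of the first $k$ blocks, so that $\|G_0\|=m$. Then
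$$G_k=\frac1r\sum_{j=1}^rE_jG_{k-1}E_j,$$
where the $E_j$ are the diagonal matrices formed from the columns of block $k$. Given the earlier blocks, the summands are independent and $\mathbf EG_k=I$, since $G_{k-1}$ has unit diagonal. So (A) applies with $\alpha=\|G_{k-1}\|/r$, and with high probability $\|G_k\|\le\max(e^2,\Lambda^2\|G_{k-1}\|/r)$ for each $k$. Hence
$$\|G_{d-1}\|/r\le\max\big(e^2/r,\ m\Lambda^{2d}/r^d\big)=n^{-\Omega(1)} .$$
The second bound in (A) now gives $\lambda_{\min}(G_d)\ge1/2$ with high probability. Thus
$$h(u)\ge1/\sqrt2\quad\text{for all unit vectors }u,\tag{3}$$
which proves (a).

*Part (b).* Put $t=\lfloor m/\Lambda^5\rfloor$. With high probability, the conclusion of (B) holds for $\mathcal C$ (trivially so if $d=1$). Fix the first $d-1$ blocks so that it does.

For a unit vector $u$, let $J=\{i:|u_i|\le\Lambda^6/\sqrt m\}$, let $I$ be its complement, and write $u=u_I+u_J$. Since $\|u_I\|_1\le\sqrt m/\Lambda^6$, every $b$ as in (b) satisfies
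$$\langle u,b\rangle\le\theta\|u_J\|+\Lambda^{-2}.\tag{4}$$
We claim that there is a constant $\zeta>0$ such that, for large $n$, if $\|u_J\|>1/\Lambda$ and $z$ is a uniform column, then
$$\Pr\Big(\max_{c\in\mathcal C}|\langle u,c\circ z\rangle|\le(\theta+1)\|u_J\|\Big)\le\exp(-m\,n^{\zeta-1}).\tag{5}$$

To see this, condition on $z_I$. For each $c$ choose a sign $\sigma_c$ with $\sigma_c\langle u_I,c\circ z\rangle\ge0$, and put $v_c=\sigma_c\,(c\circ u_J)/\|u_J\|$. These are unit vectors, with entries at most $\Lambda^7/\sqrt m$ in absolute value. By (B),
$$\Big\|\sum_{c\in U}v_c\Big\|^2\le2\Lambda^{14}|U|\qquad\text{whenever }|U|\le t.\tag{6}$$
The event in (5) implies that $z_J$ lies in the convex set
$$K=\{w\in\mathbf R^J:\langle v_c,w\rangle\le\theta+1\text{ for all }c\}.$$
Let $Y$ be the number of $c$ with $\langle v_c,z\rangle\ge\theta+2$, and let $U$ consist of $\min(Y,t)$ of them. For $w\in K$ we have $\langle\sum_{c\in U}v_c,\,z_J-w\rangle\ge|U|$. So (6) gives $\operatorname{dist}(z_J,K)^2\ge\min(Y,t)/(2\Lambda^{14})$. By (C) and Jensen's inequality,
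$$\Pr(z_J\in K)\le\exp\Big(-\frac{\mathbf E\min(Y,t)}{32\Lambda^{14}}\Big).\tag{7}$$

Put $\tau=e^{-(\theta+2)^2/2}$ and
$$W=M\tau=(m/n)\,n^{\epsilon(d-\beta)+o(1)}.$$
By (D), $Wn^{-o(1)}\le\mathbf EY\le W$. For a given $c$, at most $2\Lambda^{16}$ members $c'$ of $\mathcal C$ have $\langle v_c,v_{c'}\rangle\ge1/\Lambda$. Indeed, applying (6) to any $j\le t$ of them gives $j/\Lambda\le\sqrt{2\Lambda^{14}j}$, and $t$ is much larger than $2\Lambda^{16}$. For every other $c'$, we have $\|v_c+v_{c'}\|^2\le2+2/\Lambda$. By (D), both $c$ and $c'$ are then counted by $Y$ with probability at most
$$\exp\Big(-\frac{(\theta+2)^2}{1+1/\Lambda}\Big)=O(\tau^2).$$
Therefore $\mathbf EY^2\le2\Lambda^{16}W+O(W^2)$. By the Cauchy–Schwarz inequality,
$$\mathbf E\min(Y,t)\ge\mathbf E\frac{tY}{Y+t}\ge\frac{t(\mathbf EY)^2}{\mathbf EY^2+t\,\mathbf EY}\ge n^{-o(1)}\min(W,t).$$
With (7), this proves (5) for any positive $\zeta<\min(1,\epsilon(d-\beta))$.

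Take a $(1/m)$-net of the unit sphere with at most $(3m)^m$ members. The columns $z^1,\dots,z^r$ are independent, and $(3m)^m\exp(-rm\,n^{\zeta-1})\to0$. So, with high probability, $h(u)>(\theta+1)\|u_J\|$ for every $u$ in the net with $\|u_J\|>1/\Lambda$. For these $u$, (4) gives
$$h(u)\ge\langle u,b\rangle+1/(2\Lambda).$$
For the other members of the net, the same inequality follows from (3) and (4), since $\theta=o(\Lambda)$. Finally, $h(u)-\langle u,b\rangle$ is $(\sqrt m+\theta)$-Lipschitz in $u$, so it is positive on the whole sphere. $\square$

**Lemma 4.5** *Suppose that $Q$ has properties (a) and (b), and that $n$ is large. Take any labels, and any initial polynomial $F$ of degree at most $d$ with $|F(x^i)|\le B$ for all $i$ and with $\Psi=\Psi_0$. With probability at least $\epsilon/3$, Steps 2 and 3 produce an extension after adding at most*
$$\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\Psi_0}{\gamma}+o(m/\gamma)$$
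*terms.*

**Proof:** Put $A=\Lambda^{3/2}$, and ignore for the moment the limit on the number of rounds. During Step 2 we have $\rho=O(\Lambda^2/\sqrt m)$ and $g(a_i)\le A+1$, so the required mean lies in $Q$ by (b).

Consider one round and one data point, and write $a=a_i$ and $g=g(a_i)$. The increment of $a$ is $\rho\xi+\rho^2a/2$, where $\xi=y_i\chi(x^i)=\pm1$ and, given the past, $\mathbf E\xi=\rho g$. Let $a'$ be the new value. By Hoeffding's lemma and (2),
$$\mathbf E\,e^{-a'/2}\le e^{-a/2}\exp\Big(-\frac{\rho^2}2\Big(g+\frac a2-\frac14\Big)\Big)\le e^{-a/2}.$$
By the maximal inequality for non-negative supermartingales, the probability that any $a_i$ ever falls below $-A$ is at most $me^{(B-A)/2}=o(1)$.

If $|a|\le A$, then $|a'-a|\le2\rho$, and $\ell'''=O(A)$ between $a$ and $a'$. Taylor's theorem gives
$$\mathbf E\,\ell(a')-\ell(a)=-\rho^2g\Big(g+\frac a2\Big)+\frac{\rho^2}2g(g+a)+O(A\rho^3)=-\frac{\rho^2g^2}2+O(A\rho^3).$$
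If $a>A$, then $\ell(a')$ and $g$ are both at most $e^{-\Lambda^2}$. Now $\rho^2\|\mathbf g\|^2=\theta^2$ and $mA\rho^3=o(1)$. So in each round the conditional expected decrease of $\Psi$ is at least $\theta^2/2-1$.

Since $\Psi\ge0$, the expected number of rounds is at most $\Psi_0/(\theta^2/2-1)$. By Markov's inequality, Step 2 is completed within its limit with probability at least $\epsilon/(1+\epsilon)-o(1)$. As $\Psi_0=O(m)$, that limit is of the stated size.

In Step 3, if $a_i\le2$ then $v_i\le2+g(a_i)\le(1+2/g(2))\,g(a_i)$. Thus $V^2=O(m/\Lambda^3)$ and $T=O(m/\Lambda^2)=o(m/\gamma)$. The required mean lies in $Q$ by (a). The change in $a_i$ is an average of $T$ independent variables with values $\pm V$ and mean $v_i$. It is less than $v_i-1$ with probability at most $e^{-T/(2V^2)}\le m^{-2}$. So, except with probability $1/m$, every $a_i$ finishes at least $1$. $\square$

**Proof of Theorem 4.2:** Apply Hoeffding's inequality to a polynomial attaining $L_B$. With high probability its empirical loss is at most $L_B+o(1)$, and so $\Psi_0\le(L_B+o(1))m$. Step 1 uses $o(m/\gamma)$ terms and gives $|F|\le B$. Lemmas 4.4 and 4.5 now apply, and all $\lceil\Lambda\rceil$ attempts fail with probability $o(1)$. $\square$

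For Theorem 4.3 we use a weighted form of the usual Occam bound. The device of a long auxiliary sample is standard; see [6].

**Lemma 4.6** *Fix $\kappa\in(0,1)$ and $\delta>0$. Let $\Omega$ be a family of $e^{o(m)}$ functions $\omega(x,y)$ with values in $[\kappa,1/\kappa]$, chosen independently of the data. With high probability, for all $\omega\in\Omega$ and all extensions $f$ with $s(f)\le1$,*
$$s(f)\ge\mathbf E\ln\omega-\ln\mathbf E\big[\omega\,\mathbf 1\{f(x)=y\}\big]-\delta .$$

**Proof:** Generate $D$ by drawing $k=m\lceil\Lambda\rceil$ independent labelled points and keeping a uniformly random $m$ of them. Write $\omega_f=\omega\,\mathbf 1\{f(x)=y\}$, and let $\bar\omega_f$ be its average over the $k$ points. Fix a small $\alpha>0$. The following hold with high probability, for all $\omega\in\Omega$ and all $f$ with $s(f)\le1$.

First, $\bar\omega_f\le\mathbf E\,\omega_f+\alpha$. By Vapnik–Chervonenkis symmetrisation and (1), the probability of failure is at most $\exp(O(m)-ck)$, for a constant $c>0$.

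Secondly, the average of $\ln\omega$ over $D$ is at least $\mathbf E\ln\omega-\alpha$, by Hoeffding's inequality.

Thirdly,
$$\prod_{i=1}^m\omega_f(x^i,y_i)\le\bar\omega_f^{\,m}\exp(|f|\gamma+\alpha m).$$
For, given the $k$ points, the expectation of the product is at most $\bar\omega_f^{\,m}$, by Maclaurin's inequality. Apply Markov's inequality and sum over $\omega$, over $P\le m/\gamma$, and over the $\exp(P\gamma+o(m))$ restrictions of $\mathcal P_P(n,d)$ to the $k$ points.

If $f$ is an extension then $\omega_f=\omega$ on $D$. So the three statements give
$$\mathbf E\,\omega_f+\alpha\ge\exp\big(\mathbf E\ln\omega-s(f)-2\alpha\big).$$
The right side is at least $\kappa e^{-1-2\alpha}$, so taking $\alpha$ small enough proves the lemma. $\square$

**Proof of Theorem 4.3:** The second inequality is Lemma 4.6 with $\omega=1$. For the first, fix a small $\alpha>0$ and take
$$\omega(x,y)=\frac{e^{\lambda\psi(x,y)}}{\max(p(y\mid x),\alpha)},$$
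with $\lambda$ in a fixed fine grid in $[-4,4]$. Since $p\ln(\alpha/p)\le\alpha/e$ for $0<p\le\alpha$,
$$\mathbf E\ln\omega\ge\lambda\,\mathbf E\,\psi(x,y)+H-\alpha .$$
Conditioning on $x$ and using Hoeffding's lemma,
$$\mathbf E\big[\omega\,\mathbf 1\{f(x)=y\}\big]\le\mathbf E\,e^{\lambda\psi(x,f(x))}\le\exp\big(\lambda\,\mathbf E\,\psi(x,f(x))+\lambda^2/8\big).$$
Lemma 4.6 therefore gives $s(f)\ge H+\lambda\Delta_\psi(f)-\lambda^2/8-2\alpha$. Choose the grid point nearest to $4\Delta_\psi(f)$. $\square$

**Proof of Theorem 4.1:** Fix a small $\alpha>0$. By Theorem 4.2 with $\epsilon$ small, with high probability an extension exists and every sparsest one has $s(f)\le L_B+\alpha<1$. Theorem 4.3 then gives the three inequalities. For labels of probit type, let $B$ be arbitrarily large and $\delta$ arbitrarily small, and use the test $1-p(y\mid x)$ as well as $\psi$. $\square$

Theorem 4.3 applies to the output of the technique too. So for rich distributions with labels of probit type, and for suitable $B$ and $\epsilon$, that output has $s(f)$ and $\operatorname{er}(f)$ within any prescribed constant of $H$ and $R$.

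Lemma 4.5 holds for all labellings of the same points, and so it determines the VC-dimension of the class. For $d=1$ the value also follows from Littlestone's bound for disjunctions [14].

**Theorem 4.7** *For fixed $d$ and $P=n^{\beta+o(1)}$, with $0<\beta<d$, the VC-dimension of $\mathcal P_P(n,d)$ is $(1+o(1))\,P\log_2(n^d/P)$.*

**Proof:** Let $m=\lfloor cP\log_2(n^d/P)\rfloor$ for a constant $c>0$, so that $P\gamma=(1+o(1))\,m\ln2/c$. If $c>1$, then (1) gives $\Pi_P(m)<2^m$. If $c<1$, take $m$ uniform points satisfying Lemma 4.4, with $\epsilon$ small. Lemma 4.5, with $F=0$ and $\Psi_0=m\ln2$, shows that every labelling of them has an extension with at most $P$ terms. $\square$

When the labels are not of probit type, Theorem 4.1 leaves a gap between $H$ and $L_B$. For $d=1$ and uniform attributes we can close it when the labels depend on finitely many attributes.

Suppose that $x$ is uniform and that $p(1\mid x)$ is a fixed function of $x_1,\dots,x_k$ with values strictly between $0$ and $1$. For affine $q$, put $L(q)=\mathbf E\,\ell(yq(x))$. This is strictly convex and coercive, so it has a unique minimiser $q^*$. By Jensen's inequality, $q^*$ involves only $x_1,\dots,x_k$.

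**Theorem 4.8** *In this situation, let $d=1$ and fix $\delta>0$. With high probability every sparsest extension $f$ satisfies*
$$|s(f)-L(q^*)|\le\delta,\qquad \mathbf E\,\big|\Pr(f(x)=1\mid x_1,\dots,x_k)-\Phi(q^*(x))\big|\le\delta ,$$
*and hence $|\operatorname{er}(f)-\mathbf E\,\Phi(-yq^*(x))|\le\delta$.*

**Proof:** We first use the critical-index argument of Servedio [18]. For each $\alpha\in(0,1)$ there is $N$ with the following property. Every threshold function $f$ has a set $J\supseteq\{1,\dots,k\}$ of at most $k+N$ attributes, and an affine function $q$ of these attributes, such that
$$\mathbf E\,\big|\Pr(f(x)=1\mid x_j,\ j\in J)-\Phi(q(x))\big|\le3\alpha .\tag{8}$$
To prove this, order the weights of the attributes other than the first $k$ so that $|w_1|\ge|w_2|\ge\cdots$, and put $\sigma_j^2=\sum_{i\ge j}w_i^2$.

Suppose that $|w_j|\le\alpha\sigma_j$ for some $j\le N$. Let $q_0$ be the affine form of $f$ with $w_j,w_{j+1},\dots$ omitted. If $\sigma_j>0$, the Berry–Esseen theorem gives (8) with $q=q_0/\sigma_j$. If $\sigma_j=0$, decrease the constant term of $q_0$ slightly so that it never vanishes, and take a large multiple.

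Otherwise, $\sigma_{j+1}^2\le(1-\alpha^2)\sigma_j^2$ for all $j\le N$. Put $j_0=\lceil\alpha^{-2}\rceil$. For $N$ large enough, $\sigma_{N+1}\le\alpha|w_{j_0}|$. Let $q_0$ omit $w_{N+1},w_{N+2},\dots$. By the Erdős–Littlewood–Offord inequality, $|q_0|<|w_{j_0}|$ with probability at most $\alpha$. By Chebyshev's inequality, the omitted part reaches $|w_{j_0}|$ in absolute value with probability at most $\alpha^2$. So a large multiple of $q_0$ satisfies (8).

Now fix a small $\eta>0$ and a large $T$, and apply (8) with $\alpha=\eta e^{-T}/3$. Consider all functions with values in $[1,e^T]$ which depend on $y$ and on at most $k+N$ attributes. They are approximated, to any fixed accuracy, by a family of polynomial size, so Lemma 4.6 holds for all of them simultaneously. Take
$$\omega=1/\max\big(\Phi(yq(x)),e^{-T}\big).$$
Given the attributes in $J$, the label and $f(x)$ are independent. So (8) gives $\mathbf E[\omega\,\mathbf 1\{f(x)=y\}]\le1+\eta$. Hence, with high probability, every extension with $s(f)\le1$ satisfies
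$$\mathbf E\min\big(\ell(yq(x)),T\big)\le s(f)+2\eta\le2 .\tag{9}$$

We next remove the truncation. Let $c>0$ be the least value of $p(y\mid x)$. Since $\mathbf Eq^4\le3(\mathbf Eq^2)^2$, the Paley–Zygmund inequality gives $q^2\ge\mathbf Eq^2/2$ with probability at least $1/12$. Also $\ell(-a)\ge a^2/2$ for $a\ge0$. So (9) implies
$$(c/12)\min(\mathbf Eq^2/4,\,T)\le2 ,$$
and if $T>24/c$ then $\mathbf Eq^2\le96/c$. As $\ell(a)\le(1+|a|)^2$, the second moment of $\ell(yq(x))$ is then bounded in terms of $c$ alone. The truncation costs at most this moment divided by $T$, which is less than $\eta$ for large $T$. Thus
$$L(q^*)\le L(q)\le s(f)+3\eta .$$

For a sparsest extension, Theorem 4.2 gives $s(f)\le L(q^*)+\eta$, on taking $B$ at least the coefficient sum of $q^*$. This proves the first assertion, and shows that $L(q)\le L(q^*)+4\eta$.

The gradient of $L$ vanishes at $q^*$, and $\ell''$ has a positive lower bound on bounded intervals. So
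$$L(q)-L(q^*)\ge c'\,\mathbf E\min\big(|q-q^*|^2,1\big),$$
where $c'>0$ depends only on $q^*$. Hence $\mathbf E|\Phi(q)-\Phi(q^*)|\le\sqrt{4\eta/c'}$. Combine this with (8), average over the attributes other than the first $k$, and take $\eta$ small. $\square$

We end by seeing what the results give under the uniform distribution, when the value of a hidden function is reversed independently with a fixed probability $\eta\in(0,1/2)$.

If the hidden function is a decision tree of depth $d$, Theorem 4.1 applies. The sparsest extension has
$$(1+o(1))\,\frac{m\big(\eta\ln\frac1\eta+(1-\eta)\ln\frac1{1-\eta}\big)}{\ln(n^d/m)}$$
terms, and its error tends to $2\eta(1-\eta)$. Equivalently, it differs from the hidden function on a fraction $\eta+o(1)$ of the cube.

Suppose instead that $d=1$ and that the hidden function is the sign of $X=x_1+\dots+x_k$, with $k$ odd. By symmetry, $q^*=aX$, where
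$$(1-\eta)\,\mathbf E\,|X|\,g(a|X|)=\eta\,\mathbf E\,|X|\,g(-a|X|).$$
As $\eta\to0$ we have $a\to\infty$, and this equation gives $\Pr(|X|=1)\,\phi(a)\sim\eta ak$. Thus $\mathbf E\,\Phi(-a|X|)\sim k\eta$, and the limiting error in Theorem 4.8 is asymptotic to $(k+1)\eta$. So the probit assumption cannot be dropped from the second part of Theorem 4.1. Even when the hidden function is itself a sparse threshold function, the error of the sparsest extension can be an arbitrarily large multiple of the noise rate.
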